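# The Optimal Trade-off between Rounds, Samples and Bits in Federated Minimax Optimization under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the resources needed for federated nonconvex–PL minimax optimization when the gradient noise has only a finite $s$-th moment, $s\in(1,2]$. Suppose that $N$ clients run $T$ rounds, compute $p$ stochastic gradients each per round, and send $B$ bits in total. Put $K=\kappa L\Delta/\epsilon^2$, $S=\sqrt\kappa\,\sigma/\epsilon$ and $r=s/(s-1)$. For small $\epsilon$ and large dimension $d$, an $\epsilon$-stationary point can be found if and only if

$$T\gtrsim K,\qquad NTp\gtrsim KS^r,\qquad B\gtrsim dK\Big(\sqrt N+S^2\big(K/(Tp)\big)^{2/r}\Big).$$

The last term is determined up to a factor $(\log 2N)^{(2-s)/s}$, and the others up to constants. The lower bound covers all randomized algorithms and all message encodings. It reveals a transition at $s=4/3$. For $s\le4/3$, one algorithm is optimal in rounds, samples and bits at once. For $s>4/3$, no algorithm is.

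## 1 Introduction

We consider $N\ge2$ clients that jointly solve

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ f(x,y)=\frac1N\sum_{n=1}^Nf^{(n)}(x,y).\tag{1}$$

The function $f$ is nonconvex in $x$ and satisfies the Polyak–Łojasiewicz (PL) condition in $y$, with condition number $\kappa$. Client $n$ sees only stochastic gradients of $f^{(n)}$, whose variance may be infinite. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$, where $\Phi(x)=\max_yf(x,y)$.

Zhang and Gao (2025) introduced this setting. Without bounding the heterogeneity of the clients, they obtained the rate $O(\kappa/(TNp)^{(s-1)/(2s)})$ and the round complexity $O((\kappa/\epsilon)^{3s/(2(s-1))})$. Their clients send full vectors in every round, and they give no lower bound.

Federated methods aim for few rounds, short messages and a linear speedup in $N$. These aims may conflict. Compression adds error, removing error takes samples, and heavy tails change how quickly samples remove it. This leads to the question: **Which combinations of rounds, local computation and bits suffice to solve (1), and can all three be optimal together?**

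### 1.1 Our Contributions

- We give an algorithm, Fed-TreeGDA, that works throughout the region stated in the abstract. It needs $O(\kappa/\epsilon^2)$ rounds for every tail index. It improves the statistical rate above to $O(\sqrt\kappa/(TNp)^{(s-1)/(3s-2)})$.
- We prove a matching lower bound with no linear-span, zero-respecting or compressor assumption. In particular, the bit complexity of (1) is $\Theta(\sqrt N\,d\,\kappa L\Delta/\epsilon^2)$.
- We determine the cost of linear speedup. It takes $\widetilde\Theta(d(\sqrt N+N^{2-2/s}))$ bits for each of the $K$ necessary rounds. For $s>4/3$ this is polynomially more than the optimum.

## 2 Related Work

### 2.1 Heavy-Tailed Noise

For single-machine minimization, the optimal exponent is $(s-1)/(3s-2)$ (Zhang et al., 2020a), and normalized methods attain it (Hübler et al., 2025; Liu and Zhou, 2025). Wang et al. (2026) obtain optimal sample complexity and nearly optimal round complexity for decentralized minimization. These works have no dual variable and do not count bits.

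### 2.2 Compressed Communication

MARINA (Gorbunov et al., 2021) saves a factor $\sqrt N$ in nonconvex minimization by compressing gradient differences. Tyurin et al. (2024) study the interaction of compression and computation time for minimization with bounded variance. Their lower bounds, like those of Huang et al. (2022) and He et al. (2023), restrict the algorithm or the compressor.

Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2021) allow arbitrary messages. Their bounds for convex problems grow only logarithmically in the accuracy, and the latter leave the dependence on the condition number open. For Gaussian mean estimation, sharp bit bounds follow from the distributed data processing inequality of Braverman et al. (2016). Our Lemma B.5 is a variant of that inequality.

Our messages combine random rounding (Alistarh et al., 2017), norm-proportional client sampling (Chen et al., 2022) and a binary tree of gradient differences (Asi et al., 2021).

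### 2.3 Federated Minimax Optimization

Under bounded variance, smoothed gradient descent ascent (Zhang et al., 2020b) solves nonconvex–PL problems with $O(\kappa^2\epsilon^{-4})$ samples (Yang et al., 2022). Its federated version uses $O(\kappa\epsilon^{-2})$ rounds (Shen et al., 2024). We use the potential function of these papers.

The closest lower bound is that of Pan and Li (2026): deterministic single-machine methods need $\Omega(\kappa\epsilon^{-2})$ exact gradients. Like them, we insert PL chains (Yue et al., 2023) into a nonconvex chain (Carmon et al., 2020) through a perspective transformation. We also use the quadratic lifting of Zhang, Wu and Yang (2026) and the Bernoulli masking of Arjevani et al. (2023). Our chains have an additional feature: every link requires the transmission of a new $\Omega(d)$-bit vector.

## 3 Algorithm

### 3.1 Assumptions

**Assumption 3.1 (Smoothness).** Each $\nabla f^{(n)}$ is $L$-Lipschitz.

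**Assumption 3.2 (PL condition).** For all $x,y$, the maximum $\Phi(x)$ is attained and $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$.

**Assumption 3.3 (Heavy-tailed noise).** Each oracle call uses a fresh independent sample and returns an unbiased estimate $g$ of $\nabla f^{(n)}(x,y)$ with $\mathbb E\|g-\nabla f^{(n)}(x,y)\|^s\le\sigma^s$.

**Assumption 3.4 (Initial gaps).** $\Phi(0)-\inf\Phi\le\Delta$ and $\Phi(0)-f(0,0)\le\Delta$.

The first three are the assumptions of Zhang and Gao. The fourth names the two gaps that appear in their bound.

**Notation.** We write

$$\kappa=L/\mu\ge1,\qquad K=\kappa L\Delta/\epsilon^2,\qquad S=\sqrt\kappa\,\sigma/\epsilon,\qquad r=s/(s-1).$$

Positive constants $c,C$ depend at most on $s$ and may change between occurrences. Logarithms are natural.

### 3.2 Communication Model

We add a bit budget to the intermittent communication model (Woodworth et al., 2021). A *$(T,p,B)$-algorithm* runs $T$ rounds. In each round, every client first makes at most $p$ adaptive oracle calls. The clients then write bits on a public board.

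The board and a shared random seed determine who writes next and when the round ends. Each bit may be any measurable function of what its writer has seen. At most $B$ bits are written in total. Reading the board is free, so server broadcasts are not charged.

The output $\hat x$ is a function of the board and the seed. The algorithm *solves* (1) if $\Pr(\|\nabla\Phi(\hat x)\|\le\epsilon)\ge2/3$ on every instance satisfying Assumptions 3.1–3.4. Note that $Tp$ is the parallel computation time and $NTp$ is the sample budget.

### 3.3 Fed-TreeGDA

For $X\in\mathbb R^{2d}$, let $\mathcal R_\tau(X)$ round each coordinate, independently and without bias, to an adjacent multiple of $\tau/\sqrt{2d}$. With $\pi=\min\{1,\|X\|/\tau\}$, let $\mathcal C_\tau(X)$ equal $\mathcal R_\tau(X/\pi)$ with probability $\pi$, and $0$ otherwise.

> **Algorithm 1: Phase$(\vartheta,\eta,M,b)$, started at $(x_0,y_0,z_0)$**
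>
> Set $j_*=\lceil\log_2\sqrt N\rceil$ and $\varsigma=\sigma b^{-1/r}/\eta$. For $0\le j\le j_*$ set
> $$\lambda_j=2^j+4\varsigma,\qquad e_j=2^{-j/2}+2^{(j-j_*)/2},\qquad \tau_j=N\eta e_j/\lambda_j.$$
> For $t=0,\dots,M-1$:
>
> 1. Client $n$ averages $b$ stochastic gradients at $(x_t,y_t)$ to get $g^{(n)}_t$.
> 2. If $2^{j_*}$ divides $t$, client $n$ forms $h_t^{(n)}=\mathcal R_{\sqrt N\eta}(g_t^{(n)})$ and posts $h^{(n)}_t-h^{(n)}_{t-2^{j_*}}$. At $t=0$ it posts a linear hash of $h^{(n)}_0$ instead (Appendix A.1). Set $\hat g_t=\frac1N\sum_nh_t^{(n)}$.
> 3. Otherwise, let $2^j$ be the largest power of two dividing $t$. Client $n$ posts $\mathcal C_{\tau_j}(g^{(n)}_t-g^{(n)}_{t-2^j})$. Set $\hat g_t$ to $\hat g_{t-2^j}$ plus the average message.
> 4. Set $\hat Z_t=\big(\hat g_{t,x}+2L(x_t-z_t),\ -\hat g_{t,y}/4,\ \vartheta L(z_t-x_t)/\sqrt\kappa\big)$. With $0/0=0$, update
> $$(x,y,z)_{t+1}=(x,y,z)_t-\frac\eta L\operatorname{diag}(I,I,\kappa^{-1/2}I)\frac{\hat Z_t}{\|\hat Z_t\|}.$$
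>
> Return $(x,y,z)_t$ for a uniformly random $t\in\{0,\dots,M-1\}$.

For a small constant $c_0\le1/2$, put

$$\eta_*=c_0\epsilon/\sqrt\kappa,\qquad M_*=\lceil L\Delta/\eta_*^2\rceil,\qquad b_*=p\lfloor T/(4M_*)\rfloor.$$

Fed-TreeGDA starts at the origin and runs three phases in succession:

1. a warm-up, Phase$(0,\eta_*,M_*,b_*)$;
2. a main phase, Phase$(1/128,\eta_*,M_*,b_*)$;
3. a refinement, Phase$(0,\eta_*/\sqrt\kappa,\lceil\kappa^2\rceil,\lceil\kappa^{r/2}\rceil b_*)$.

It outputs the last returned $x$. It aborts if the bit budget runs out.

## 4 Convergence Analysis

### 4.1 Convergence Rate of Fed-TreeGDA

**Theorem 1.** *Let $K\ge\max\{N,\kappa^{2+r/2}\}$ and $d\ge N$. There is a constant $C$ such that Fed-TreeGDA is a $(T,p,B)$-algorithm solving (1) whenever*

$$T\ge CK,\quad NTp\ge CKS^r,\quad B\ge C\sqrt N\,dK,\quad B\ge C\,dKS^2\Big(\frac K{Tp}\Big)^{2/r}.$$

### 4.2 A Matching Lower Bound

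**Theorem 2.** *There are constants $c,C$ with the following property. Let $\kappa\ge8$, $K\ge C\max\{\kappa,\sqrt N\}$ and $d\ge CK\log(NTpK)$. Every $(T,p,B)$-algorithm solving (1) satisfies*

$$T\ge cK,\tag{C1}$$

$$NTp\ge cKS^r,\tag{C2}$$

$$B\ge c\sqrt N\,dK,\tag{C3}$$

$$B\ge c\,dKS^2\Big(\frac K{Tp}\Big)^{2/r}(\log2N)^{-(2-s)/s}.\tag{C4}$$

**Remark 4.1 (Convergence rate).** Where both theorems apply, the best attainable accuracy is, up to the logarithm in (C4), of order

$$\sqrt\kappa\left[\Big(\frac{L\Delta}T\Big)^{\frac12}+\Big(\frac{L\Delta\sigma^r}{NTp}\Big)^{\frac{s-1}{3s-2}}+\Big(\frac{\sqrt NdL\Delta}B\Big)^{\frac12}+\Big(\frac{dL\Delta\sigma^2}B\Big(\frac{L\Delta}{Tp}\Big)^{2/r}\Big)^{\frac s{8s-4}}\right].$$

For $s=2$ there is no logarithmic gap. By Markov's inequality, the lower bound also applies to guarantees on $\mathbb E\|\nabla\Phi(\hat x)\|$.

**Remark 4.2 (Communication complexity).** Conditions (C1) and (C3) hold even with exact gradients and with $p$ exponential in $d/K$. Theorem 1 attains both once $p$ is large enough.

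**Remark 4.3 (The cost of linear speedup).** Suppose $S^r\ge N$ and the sample budget is optimal, so that $NTp\asymp KS^r$. Then $S^2(K/Tp)^{2/r}\asymp N^{2-2/s}$.

- For $s\le4/3$ this is $O(\sqrt N)$. Fed-TreeGDA is then optimal in all three resources, up to constants.
- For $s>4/3$, every such algorithm sends $\widetilde\Omega(N^{3/2-2/s})$ times the optimal number of bits.
- For $s=2$, it sends $\Omega(NdK)$ bits. With $O(K)$ rounds, the average message has $\Omega(1)$ bits per coordinate.

**Sketch of the Proof of Theorem 2.** The hard function has many consecutive stages. Finishing a stage reveals a short *password*, which gives access to the next stage. Half of the clients see noisy copies of a long *key*. The other half obtain the password by querying near that key.

All keys use the same $d/2$ coordinates, and smooth gates make at most one key active at a time. Each stage is therefore a new distributed mean estimation problem in dimension $d/2$. Noise that is fixed for each client gives (C3). Noise that is fresh at each call and delivered in rare spikes gives (C2) and (C4). Appendix B contains the full proof.

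## 5 Conclusion

We determined the achievable combinations of rounds, local computation and bits for federated nonconvex–PL minimax optimization, and found that the tail index decides whether these resources conflict. The logarithmic gap in (C4) for $s<2$ remains open, as do the regimes of low dimension and moderate accuracy. Unlike the methods of Zhang and Gao, our algorithm uses the values of $s$ and $\sigma$.

## A Appendix: Upper Bound

Symbols introduced in an appendix are local to it. We use two known consequences of Assumptions 3.1 and 3.2.

- With $Y^*(x)=\arg\max_yf(x,y)$, one has $\frac\mu2\operatorname{dist}(y,Y^*(x))^2\le\Phi(x)-f(x,y)$ (Karimi et al., 2016, Appendix A).
- $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every $y^*\in Y^*(x)$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz (Nouiehed et al., 2019, Lemma A.5).

They give

$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\sqrt{2\kappa L(\Phi(x)-f(x,y))}\le\kappa\|\nabla_yf(x,y)\|.\tag{2}$$

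Smoothness gives $\|\nabla\Phi(0)\|^2\le4\kappa L\Delta$ and $\|\nabla_yf(0,0)\|^2\le2L\Delta$. Hence

$$\|\nabla f(0,0)\|^2\le C\kappa L\Delta.\tag{3}$$

Until Appendix A.1, we assume that each phase recovers $\hat g_0$ correctly from the hashes.

**Lemma A.1.** *If $\varsigma\le N^{1/r}$ and $d\ge N$, then Algorithm 1 satisfies $\mathbb E\|\hat g_t-\nabla f(x_t,y_t)\|\le C\eta$ for all $t$. Its steps $t\ge1$ use at most $CMd(\sqrt N+\varsigma^2)$ bits in expectation.*

*Proof.* For independent centered vectors with $\mathbb E\|\zeta_i\|^s\le\sigma^s$, symmetrization gives

$$\mathbb E\Big\|\sum_{i\le m}\zeta_i\Big\|\le2\,\mathbb E\Big(\sum_i\|\zeta_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\|\zeta_i\|^s\Big)^{1/s}\le2\sigma m^{1/s}.$$

So $\bar g_t=\frac1N\sum_ng_t^{(n)}$ has expected error at most $2\sigma(Nb)^{-1/r}\le2\eta$. Each step has length at most $\eta/L$, so also

$$\mathbb E\|g_t^{(n)}-g^{(n)}_{t-2^j}\|\le\lambda_j\eta.$$

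Rounding satisfies $\|\mathcal R_\tau(X)-X\|\le\tau$. A grid vector $X$ has a coordinatewise unary code of length at most $Cd(1+\|X\|/\tau)$. Therefore $\mathcal C_\tau(X)$ is unbiased, has expected code length at most $1+Cd\|X\|/\tau$, and has variance at most

$$(1/\pi-1)\|X\|^2+\pi\tau^2\le2\tau\|X\|.$$

Unrolling Step 3 writes $\hat g_t-\bar g_t$ as one averaged rounding error from Step 2, plus at most one averaged compression error for each $j<j_*$. When these errors are created, they are conditionally centered and independent across clients. By Jensen's inequality,

$$\mathbb E\|\hat g_t-\bar g_t\|\le\eta+\sum_{j<j_*}\sqrt{2\tau_j\lambda_j\eta/N}=\eta+\eta\sum_{j<j_*}\sqrt{2e_j}\le C\eta.$$

Level $j<j_*$ is used at most $M2^{-j}$ times, each at expected cost $N+Cd\lambda_j^2/e_j$. These costs sum to at most

$$2MN+CMd\sum_{j<j_*}\big(2^{(j+j_*)/2}+2^{-j/2}\varsigma^2\big)\le CMd(\sqrt N+\varsigma^2).$$

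Step 2 costs at most $M2^{-j_*}\cdot CNd(1+\lambda_{j_*}/\sqrt N)\le CMd(\sqrt N+\varsigma)$. ∎

Define

$$\hat f(x,y,z)=f(x,y)+L\|x-z\|^2,\quad\Psi(y,z)=\min_x\hat f,\quad P(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}.$$

Both minimized functions are $L$-strongly convex in $x$. Their minimizers $x^+(y,z)$ and $x^*(z)$ are therefore $C$-Lipschitz. The potential

$$V=\hat f-2\Psi+2P$$

has a $CL$-Lipschitz gradient. Since $\hat f\ge\Psi$ and $P\ge\Psi$, we have $V\ge P\ge\inf\Phi$. Put

$$g_x=\nabla_x\hat f,\quad g_y=\nabla_yf,\quad g_z=L(z-x)/\sqrt\kappa,\quad Z=(g_x,-g_y/4,\vartheta g_z).$$

**Lemma A.2.** *At every point, $V-P\le C\kappa\|Z\|^2/L$ and $L\|x-x^*\|\le C\sqrt\kappa\|Z\|$.*

*Proof.* Strong convexity gives $L\|x-x^+\|\le\|g_x\|$ and $\hat f-\Psi\le\|g_x\|^2/(2L)$. Thus $\|\nabla_yf(x^+,y)-g_y\|\le\|g_x\|$. Strong convexity of the problem defining $P$, followed by the PL condition at $(x^+,y)$, gives

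$$P-\Psi+\frac L2\|x^+-x^*\|^2\le\Phi(x^+)-f(x^+,y)\le\frac{(\|g_x\|+\|g_y\|)^2}{2\mu}.\tag{4}$$

Both claims follow. ∎

**Lemma A.3.** *Let $\Gamma$ be the initial value of $V-P$ if $\vartheta=0$, and of $V-\inf\Phi$ if $\vartheta=1/128$. Under the hypotheses of Lemma A.1, the output of Algorithm 1 satisfies $\mathbb E\|Z\|\le C(\eta+L\Gamma/(\eta M))$.*

*Proof.* We have $\nabla_yV=g_y-2\nabla_yf(x^+,y)$ and $\nabla_zV=2L(z-x)+4L(x^+-x^*)$. By (4),

$$U:=(\nabla_xV,\nabla_yV,\kappa^{-1/2}\nabla_zV)=(g_x,\,-g_y+\delta_y,\,2g_z+\delta_z),$$

where $\|\delta_y\|\le2\|g_x\|$ and $\|\delta_z\|\le4(\|g_x\|+\|g_y\|)$. When $\vartheta=0$, $z$ does not move, and we replace the last block of $U$ by zero. In both cases $\|U\|\le C\|Z\|$, and Young's inequality gives

$$\langle U,Z\rangle\ge\tfrac12\|g_x\|^2+\tfrac18\|g_y\|^2+\vartheta\big(\|g_z\|^2-8\|g_x\|^2-8\|g_y\|^2\big)\ge\tfrac14\|Z\|^2.$$

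For $Z\ne0$, the normalizations of $Z$ and $\hat Z$ differ by at most $2\|\hat Z-Z\|/\|Z\|$. For $Z=0$ we have $U=0$. Smoothness of $V$ therefore yields

$$V_{t+1}\le V_t-\frac\eta L\Big(\frac14\|Z_t\|-C\|\hat Z_t-Z_t\|-C\eta\Big).$$

Sum over $t$ and apply Lemma A.1. ∎

### A.1 Proof of Theorem 1

*Rounds.* We have $M_*\asymp K$ and $\lceil\kappa^2\rceil\lceil\kappa^{r/2}\rceil\le4K\le M_*$. The three phases take at most $3M_*b_*/p\le T$ rounds. The first hypothesis gives $b_*\asymp Tp/K$. So every phase has $\varsigma\le CS(K/Tp)^{1/r}$, and the second hypothesis makes this at most $N^{1/r}$.

*Initialization.* There are at most $3M_*$ steps, each of length at most $\eta_*/L$. By (3), $\|\nabla f\|\le CM_*^2\eta$ throughout every phase. Identify grid vectors with integer vectors. By Lemma A.1 and Markov's inequality, with probability $0.99$ the sum $\sum_nh_0^{(n)}$ lies in

$$\mathcal Z=\{v\in\mathbb Z^{2d}:\|v\|\le CM_*^3\sqrt{2d}\},\qquad\text{where }\log|\mathcal Z|\le Cd\log M_*.$$

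Take a prime between $|\mathcal Z|^2$ and $2|\mathcal Z|^2$. By a union bound, some linear form modulo this prime is injective on $\mathcal Z$. Each client posts the value of this form at $h_0^{(n)}$. The sum of these values determines $\hat g_0$, however large the individual gradients are. The cost is $CNd\log M_*\le C\sqrt NdM_*$.

*Bits.* By Lemma A.1 and the last two hypotheses, the expected number of bits is at most $B/100$.

*Accuracy.* Each application of Lemma A.3 below holds with conditional probability $0.99$. The constants in this part do not depend on $c_0$.

At the origin, (3) gives

$$V-P=2(\hat f-\Psi)+P-\hat f\le\|g_x\|^2/L+\Delta\le C\kappa\Delta.$$

So the warm-up ends with $\|Z\|\le C\kappa\eta_*$. By Lemma A.2 and $K\ge\kappa^3$, we then have $V-P\le C\Delta$. Since $P(0)\le\Phi(0)$, also $V-\inf\Phi\le C\Delta$.

The main phase therefore ends with $\|Z\|\le C\eta_*$. Lemma A.2 and the bound on $g_z$ give

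$$V-P\le C\kappa\eta_*^2/L,\qquad L\|z-x^*(z)\|\le C\sqrt\kappa\,\eta_*.$$

The refinement keeps $z$ fixed and ends with $\|Z\|\le C\eta_*/\sqrt\kappa$. By (2) and Lemma A.2,

$$\|\nabla\Phi(x)\|\le\|g_x\|+2L\|x-x^*\|+2L\|x^*-z\|+\kappa\|g_y\|\le C\sqrt\kappa\,\eta_*.$$

This is at most $\epsilon$ for small $c_0$. The total failure probability is at most $0.07$. ∎

## B Appendix: Lower Bound

Fix a nonincreasing $C^\infty$ function $\chi_0$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For vectors of any dimension define

$$\chi(w)=\chi_0(\|w\|^2),\qquad\omega_a(w)=\int_0^{\|w\|^2}\chi_0(t/a^2)\,dt,\qquad\psi(w)=\chi(w/R)\,w.$$

Then $\nabla\omega_a(w)=2\chi(w/a)w$, and $\omega_a$ is constant for $\|w\|\ge2a$. The Lipschitz constant of $\psi$ does not depend on $R$, and we fix $R=3+17\operatorname{Lip}(\psi)$. For fixed $a$, these functions and their first two derivatives have dimension-free bounds.

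Put $D=\lfloor d/2\rfloor$ and $k=\lceil C\log(NTpK)\rceil\le D$. A *password* is a uniform vector in $\{\pm16/\sqrt k\}^k$. A *key* is a uniform vector in $\{\pm16/\sqrt D\}^D$. All passwords and keys are independent.

A point *hits* such a vector if it lies within distance $8$ of it. A hit forces an angle of at most $30^\circ$. By Hoeffding's inequality, a fixed point hits a password with probability at most $e^{-3k/8}$, and a key with probability at most $e^{-3D/8}$.

### B.1 One Chain

A chain of length $m$ has passwords $J=(J_1,\dots,J_m)$, keys $A_1,\dots,A_m$ and *copies* $a_1,\dots,a_m\in\mathbb R^D$. For $u\in(\mathbb R^k)^m$ and $v\in\mathbb R^D$, put $e_i=u_i-J_i$ and $e_{<i}=(e_1,\dots,e_{i-1})$. Define

$$
\begin{aligned}
W(u)&=\textstyle\sum_i\big[\|u_i\|^2-\omega_{32}(u_i)+\omega_4(e_i)\big],\\
\theta_i(u)&=\chi(e_{<i})\big(1-\chi(e_i/2)\big),\\
\mathrm{Key}(u,v)&=\textstyle-2\delta\sum_i\theta_i(u)\langle\psi(v),a_i\rangle,\\
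\mathrm{Lock}(u,v)&=\textstyle\delta^2\sum_i\theta_i(u)\,\chi\big((v-A_i)/4\big)\,\omega_{80}(e_i),\\
\mathrm{Rew}(u)&=m\,\chi\big((u-J)/\sqrt m\big),\\
Q(u,v)&=W(u)+\delta\|v\|^2+\mathrm{Key}(u,v)+\mathrm{Lock}(u,v),\\
Q^\circ(u)&=\textstyle W(u)+\delta\sum_i\theta_i(u)^2\omega_{80}(e_i).
\end{aligned}
$$

The *gate* $\theta_i$ is nonzero only if $\|e_{<i}\|<2<\|e_i\|$, and its derivatives vanish wherever it does. So at most one gate contributes at any point. In particular, $Q^\circ$ has a bounded Hessian, and so does $Q$ when the copies are bounded.

**Lemma B.1.** *There are absolute constants $\delta,c_1>0$ such that the following hold whenever $\|a_i-A_i\|\le1$ for all $i$.*

*(a) If $\|u-J\|\ge1$, then $\|\nabla Q(u,v)\|\ge c_1$ and $\|\nabla Q^\circ(u)\|\ge c_1$.*

*(b) For every $\beta\ge0$, the function $Q_\beta=Q-\beta\,\mathrm{Rew}$ satisfies $\|(u-J,v)\|\le C\sqrt m\,\|\nabla Q_\beta(u,v)\|$. Its minimum is $-\beta m$, attained at $(J,0)$.*

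*Proof.* Call block $i$ *steep* if $\|e_i\|\le4$ or $\|e_i\|\ge80$. Let $\varrho^2$ be the sum of $\|e_i\|^2$ over steep blocks. We have

$$\nabla_iW=2(1-\chi(u_i/32))u_i+2\chi(e_i/4)e_i,$$

and $-\nabla\mathrm{Rew}$ is a nonnegative multiple of $u-J$. Put $\widetilde W=W-\beta\,\mathrm{Rew}$. Since $\|J_i\|=16$, the product $\langle\nabla_i\widetilde W,e_i\rangle$ is always nonnegative, and it is at least $\|e_i\|^2$ for steep blocks. Hence $\|\nabla\widetilde W\|\ge\varrho$. The gradient of $\mathrm{Key}+\mathrm{Lock}$ has norm at most $C\delta$. There are three cases.

*Case 1: $\|u-J\|<1$.* All gates vanish nearby. So $\|\nabla_uQ_\beta\|\ge\|u-J\|$ and $\nabla_vQ_\beta=2\delta v$.

*Case 2: $\varrho\ge1$.* For small $\delta$, we have $\|\nabla Q_\beta\|\ge\varrho-C\delta\ge\varrho/2$.

*Case 3: $\varrho<1\le\|u-J\|$.* Let $i$ be the first block that is not steep. Then $\theta_i=1$ nearby, so locally

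$$Q_\beta=\widetilde W+\delta\big(\|v\|^2-2\langle\psi(v),a_i\rangle\big)+\delta^2\chi\big((v-A_i)/4\big)\omega_{80}(e_i).$$

If $\|v-A_i\|\le4$, then $\langle\nabla_iQ_\beta,e_i\rangle\ge2\delta^2\|e_i\|^2$, so $\|\nabla Q_\beta\|\ge8\delta^2$.

Otherwise $\|v-a_i\|\ge3$. The gradient of $\|v\|^2-2\langle\psi(v),a_i\rangle$ equals $2(v-a_i)$ for $\|v\|\le R$. For $\|v\|>R$, its norm is at least $2R-34\operatorname{Lip}(\psi)=6$. Thus $\|\nabla_vQ_\beta\|\ge6\delta-C\delta^2\ge\delta$.

Cases 2 and 3 prove (a) for $Q$. They also apply to $Q^\circ$, which in Case 3 locally equals $W+\delta\omega_{80}(e_i)$.

For (b), Case 1 is immediate. In the other cases $\|\nabla Q_\beta\|\ge c\max\{1,\varrho\}$, while

$$\|u-J\|\le\varrho+80\sqrt m,\qquad2\delta\|v\|\le\|\nabla_vQ_\beta\|+C\delta.$$

This proves the inequality. Since $Q_\beta$ is coercive, its minimizer must be $(J,0)$. ∎

We now distribute a chain among the clients. The first $N_1=\lceil N/2\rceil$ clients are *senders*, and the others are *openers*. Sender $n$ has its own copies $a_i^{(n)}$. Set

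$$Q^{(n)}=W+\delta\|v\|^2+\begin{cases}\frac N{N_1}\mathrm{Key},\text{ with copies }a^{(n)}_i,&n\le N_1,\\[2pt]\frac N{N-N_1}\mathrm{Lock},&n>N_1.\end{cases}$$

Both weights are at most $3$. The average of the $Q^{(n)}$ is $Q$, with $a_i=N_1^{-1}\sum_na_i^{(n)}$. For $h\in\{1,\sqrt N\}$, call the copies *$h$-admissible* if $\|a_i^{(n)}\|\le17h$ and $\|a_i-A_i\|\le1$ for all $i,n$.

### B.2 The Minimax Instances

For a function $E$ of $\xi=(u,v)$, define its perspective by

$$\mathcal PE(\xi,\alpha)=\frac{\alpha^2}mE\Big(\frac{\sqrt m\,\xi}\alpha\Big)\quad(\alpha>0),\qquad\mathcal PE(\xi,\alpha)=0\quad(\alpha\le0).$$

**Lemma B.2.** *Suppose $|E|\le hm$, $\|\nabla E\|\le h\sqrt m$ and $\|\nabla^2E\|\le h$. Suppose also that, near each point, $E$ depends only on blocks whose joint norm at that point is at most $C\sqrt m$. Then $|\mathcal PE|\le h\alpha^2$, $\|\nabla\mathcal PE\|\le Ch|\alpha|$, and $\nabla\mathcal PE$ is $Ch$-Lipschitz.*

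*Proof.* Let $\alpha>0$, and evaluate $E$ and its derivatives at $\zeta=\sqrt m\,\xi/\alpha$. Then

$$\nabla_\xi\mathcal PE=\frac\alpha{\sqrt m}\nabla E,\qquad\partial_\alpha\mathcal PE=\frac\alpha m\big(2E-\langle\zeta,\nabla E\rangle\big).\tag{5}$$

The three blocks of the Hessian are

$$\nabla^2E,\qquad\frac{\nabla E-\nabla^2E\,\zeta}{\sqrt m},\qquad\frac{2E-2\langle\zeta,\nabla E\rangle+\langle\zeta,\nabla^2E\,\zeta\rangle}m.$$

In these products, only a part of $\zeta$ of norm at most $C\sqrt m$ contributes. This gives the bounds for $\alpha>0$. The value and gradient tend to zero uniformly as $\alpha\downarrow0$, so the bounds extend to all $\alpha$. ∎

Our instances have the form

$$f^{(n)}(x,y)=F^{(n)}(y)-\lambda\|w-\gamma x\|^2,\tag{6}$$

where $w$ is part of $y$. Write $F$ for the average of the $F^{(n)}$. There are two types.

**Type I.** Take one chain of length $\ell$. Let $y=w=(u,v)$, $F^{(n)}=Q^{(n)}$ and $G=Q$. Each index of the chain is a *stage*, so there are $H=\ell$ stages.

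**Type II.** Let $y=(w,\xi)$, with $w\in(\mathbb R^k)^\ell$ and $\xi=(u,v)$. Take outer passwords $J^0_1,\dots,J^0_\ell$, with their functions $W^0$, $\theta^0_t$ and $G=Q^\circ$ of the variable $w$. For each $t\le\ell$, take a separate chain of even length $m$, with functions $Q_t^{(n)}$ and $\mathrm{Rew}_t$. With $q_0(\xi)=\|u\|^2+\delta\|v\|^2$, define

$$F^{(n)}=W^0(w)-q_0(\xi)+\sum_t\Big[\delta\,\omega_{80}(w_t-J_t^0)\,\mathcal P\mathrm{Rew}_t-\mathcal P\big(Q_t^{(n)}-q_0\big)\Big]\big(\xi,\theta_t^0(w)\big).$$

The stages are the pairs $(t,i)$ with $i\le m/2$, in lexicographic order, so $H=\ell m/2$.

In both types, a stage *owns* the password, key, copies and lock term of its index. In Type II, stage $(t,m/2)$ also owns $J_t^0$, the term containing $\mathrm{Rew}_t$, and everything in chain $t$ with index above $m/2$.

**Lemma B.3.** *For each $h\in\{1,\sqrt N\}$, one can choose the type, the parameters and a rescaling of (6) so that $H\asymp K/h$ and the following hold for all $h$-admissible copies.*

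*(a) Assumptions 3.1, 3.2 and 3.4 hold.*

*(b) If $\|\nabla\Phi(x)\|\le\epsilon$, then a fixed multiple of a fixed block of $x$ hits a password of stage $H$.*

*(c) Let $h=1$. At each point, $\nabla f^{(n)}$ is an affine function of at most one copy. Its linear part has norm at most $C\epsilon/\sqrt\kappa$.*

*Proof. Smoothness.* Up to constant factors, Lemma B.2 applies to $Q_t^{(n)}-q_0$, which is locally independent of every block of norm above $\max\{176,2R\}$. It also applies to $\mathrm{Rew}_t$, which vanishes for $\|u\|\ge18\sqrt m$.

Hence each summand over $t$ in $F^{(n)}$ has a $Ch$-Lipschitz gradient. At each point, at most one summand has nonzero gradient, so the sum has a $Ch$-Lipschitz gradient too. The same argument with $h=1$ applies to $F$. Thus, in both types, there is an absolute constant $C_0$ such that $F^{(n)}$ is $C_0h$-smooth and $F,G$ are $C_0$-smooth.

We always take $\lambda\ge C_0$. Then $\phi_x(w)=G(w)-\lambda\|w-\gamma x\|^2$ is $\lambda$-strongly concave.

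*The PL condition in Type II.* Take $\lambda=C_0$ and $\gamma^2=h$. Each $f^{(n)}$ is then $L_0$-smooth with $L_0=5C_0h$. If $\alpha=\theta^0_t(w)>0$, then

$$F(w,\xi)=W^0(w)-\frac{\alpha^2}mQ_{t,\beta}\Big(\frac{\sqrt m\,\xi}\alpha\Big),\qquad\beta=\delta\,\omega_{80}(w_t-J_t^0).$$

If all outer gates vanish, then $F=W^0-q_0$. In either case, using Lemma B.1(b), $\max_\xi F(w,\xi)=G(w)$, and the maximizer $\xi^*$ satisfies

$$\|\xi-\xi^*\|\le C\sqrt m\,\|\nabla_\xi F(w,\xi)\|.$$

The function $F(\cdot,\xi^*)$ touches $G$ from below at $w$, so $\nabla G(w)=\nabla_wF(w,\xi^*)$. Therefore

$$\|\nabla\phi_x(w)\|\le\|\nabla_wf\|+C_0\|\xi-\xi^*\|\le C\sqrt m\,\|\nabla_yf\|.$$

It follows that

$$\Phi(x)-f(x,y)\le\frac{\|\nabla\phi_x(w)\|^2}{2\lambda}+\frac{C_0}2\|\xi-\xi^*\|^2\le Cm\|\nabla_yf\|^2.$$

The condition number is thus at most $C_2hm$ for an absolute constant $C_2$. When $\kappa\ge2C_2h$, we use Type II with the largest even $m\le\kappa/(C_2h)$.

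*The PL condition in Type I.* When $8\le\kappa<2C_2h$, use Type I with $\gamma^2=\kappa/8$ and $\lambda=C_0\max\{1,2h/\kappa\}$. Then $f$ is $\lambda$-strongly concave in $y$. Each client has smoothness at most

$$C_0h+2\lambda(1+\gamma^2)\le\lambda\kappa=:L_0\asymp h.$$

*Gaps and stationarity.* In both types $\Phi(x)=\max_w\phi_x(w)$. We have $G\ge-C$, $G(0)\le C\ell$, $\|\nabla G(0)\|^2\le C\ell$ and $f(0,0)\ge-C$. So both initial gaps are at most $C\ell$.

At the maximizer $w^*$, we have $\nabla G(w^*)=2\lambda(w^*-\gamma x)$ and $\nabla\Phi(x)=\gamma\nabla G(w^*)$. Hence

$$\|\nabla G(\gamma x)\|\le2\|\nabla\Phi(x)\|/\gamma.\tag{7}$$

*Rescaling.* Put $\varphi=3\epsilon/(c_1\gamma)$, and replace $f^{(n)}$ by $\frac{\varphi^2L_0}Lf^{(n)}\big(\frac L{\varphi L_0}\,\cdot\big)$. This multiplies gradients by $\varphi$, makes the smoothness constant $L$, and preserves the condition number.

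Take $\ell=\lfloor c\gamma^2L\Delta/(L_0\epsilon^2)\rfloor$, so that both gaps are at most $\Delta$. The hypothesis on $K$ gives $\ell\ge1$, and $H\asymp K/h$ in both types. Each of $x,y$ uses at most $3Hk+D\le d$ coordinates, and $f$ ignores the rest. This proves (a). Part (b) follows from (7) and Lemma B.1(a).

For (c), a copy $a$ enters only through its term of $\mathrm{Key}$, and at most one such term is active. That term has value and gradient at most $C\|a\|$. In Type I, use $\varphi\asymp\epsilon/\sqrt\kappa$. In Type II, (5) bounds the gradient of its perspective by $C\|a\|/\sqrt m$, and $\varphi\asymp\epsilon$, $m\asymp\kappa$. ∎

We use two distributions over instances. Every $g$ below is an independent $\mathcal N(0,I_D/D)$ vector.

- **Heterogeneous instance.** Take $h=\sqrt N$ and exact oracles. Each sender's copy of a key $A$ is $A+\frac12\sqrt{N_1}\,g$, drawn once. Since $\Pr(\|g\|>2)\le e^{-D/2}$, the copies are admissible with probability at least $0.99$.
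- **Spike instance $(q,\nu)$.** Take $h=1$, with every copy equal to its key. At each call, a sender's oracle draws $\mathsf b\sim\mathrm{Bernoulli}(q)$. It returns the gradient with each copy $A$ replaced by $\mathsf b(A+\nu g)/q$, using a fresh $g$ for each key. Openers have exact oracles.

The spike oracle is unbiased. By Lemma B.3(c), the $L^s$ norm of its error is at most $C(\epsilon/\sqrt\kappa)q^{-1/r}(1+\nu)$. So Assumption 3.3 holds, for an absolute constant $c_2$, whenever

$$1+\nu\le c_2Sq^{1/r}.\tag{8}$$

The spike instance $(1,0)$ is noiseless and needs no such condition.

### B.3 Reduction to One Stage

We work in unscaled coordinates. Number the stages $j=1,\dots,H$, and write $A_j$ for the key with the index of stage $j$.

Define the *level-$j$ formula* $f^{(n)}[j]$ by two changes to $f^{(n)}$. First delete the lock and reward terms owned by stages $\ge j$. Then replace every remaining $\chi$ or $\omega_4$ whose argument contains a password of a stage $\ge j$ by its value at infinity. We have $f^{(n)}[H+1]=f^{(n)}$.

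In the level-$j$ formula, all gates beyond stage $j$ are zero. So it depends only on data owned by earlier stages and, for a sender, on that sender's copy of $A_j$.

The *level-$j$ guesses* of a query are the blocks of $w$. In Type II, they also include the blocks of $\sqrt m\,\xi/\alpha$ when $\alpha=\chi(w_{<t}-J^0_{<t})>0$, where $t$ is the chain containing stage $j$. The guesses depend only on the query and on passwords of earlier stages. The $v$-block is the guess for $A_j$, and each other block is the guess for its own password.

The gradients of $f^{(n)}$ and $f^{(n)}[j]$ agree at a query if:

1. no guess hits a password of a stage $\ge j$; and
2. for an opener, the $v$-guess does not hit $A_j$.

Indeed, under these conditions each replaced factor locally equals its replacement, and each deleted lock term vanishes locally. The current reward term vanishes too, because $m/2$ missed passwords give $\|u-J\|^2>32m$ at the rescaled point. Terms whose outer gate is zero have zero gradient. This agreement holds for arbitrary copies, so it also covers the stochastic oracle.

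Define an *ideal execution* in which each round has a level, initially $1$. In a round of level $j$:

- Senders are answered with the level-$j$ formula.
- An opener is answered with the level-$j$ formula until one of its $v$-guesses hits $A_j$. That query and its remaining queries in the round are answered at level $j+1$.
- If some opener hits $A_j$, stage $j$ is *completed*, and the next round has level $j+1$.

Call a stage *cheap* if it is completed, at most $\bar T=4T/H$ rounds have its level, and these rounds contain at most $\bar B=4B/H$ bits.

**Lemma B.4.** *Consider either distribution, with Assumption 3.3 satisfied. If an algorithm solves (1), then $T\ge H$, and some stage is cheap with probability greater than $0.1$.*

*Proof.* Couple the real and ideal executions. They agree unless one of two events occurs in the ideal execution:

- a query answered at some level $j$ hits a password of a stage $\ge j$;
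- in a round of level $j$, a query answered at level $j+1$ hits $A_{j+1}$.

In each event, the guesses and the level of the answer are determined without using the vector that is hit. This uses the fact that clients do not communicate between the oracle calls of one round. There are at most $3H$ passwords. So the executions differ with probability at most $NTp(3H+1)e^{-3k/8}\le0.01$.

If stage $H$ is not completed, the ideal output does not depend on its passwords. By Lemma B.3(b), it is then stationary with probability at most $0.01$. Inadmissible copies account for at most another $0.01$.

Thus all stages are completed with probability at least $2/3-0.03>0.6$. A round completes at most one stage, so $T\ge H$. When all stages are completed, at most $H/4$ of them exceed $\bar T$ rounds, and at most $H/4$ exceed $\bar B$ bits. The expected number of cheap stages therefore exceeds $0.3H$. ∎

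**Lemma B.5.** *Let $A$ be a key. Suppose each of at most $N$ clients receives a fixed number, at most $M$, of independent samples $A+\nu g$. Put $\rho=M/\nu^2$. The transcript $\Pi$ of any deterministic board protocol with at most $\bar B$ bits satisfies*

$$I(A;\Pi)\le C(\rho\bar B+\rho^2ND).$$

*Proof.* Since $I(A;\Pi)\le D$, we may assume $1024\rho\le1$. Fix $A$, and let $A^i$ be $A$ with coordinate $i$ flipped. Let $P_A$ be the law of $\Pi$ given $A$.

Let $Y_{ni}$ be the log-likelihood ratio of $A^i$ against $A$ for the samples of client $n$. Given $A$, these variables are independent, and $Y_{ni}\sim\mathcal N(-v_n/2,v_n)$ with $v_n\le1024\rho$.

The inputs that produce a given transcript form a product set. With $\Lambda_{ni}=\mathbb E_A[e^{Y_{ni}}\mid\Pi]$, this gives $P_{A^i}(\Pi)/P_A(\Pi)=\prod_n\Lambda_{ni}$. Since $\mathbb E_A\Lambda_{ni}=1$,

$$\mathrm{KL}(P_A\|P_{A^i})=\sum_n\mathbb E_A\big[\Lambda_{ni}-1-\log\Lambda_{ni}\big].$$

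Drop the indices and put $\bar Y=\mathbb E_A[Y\mid\Pi]$. If $\Lambda\le1$, then $\bar Y\le\log\Lambda\le0$ by Jensen's inequality, and the bracket is at most $\bar Y^2/2$. If $\Lambda\ge1$, it is at most $(\Lambda-1)^2/2$. In both cases,

$$\Lambda-1-\log\Lambda\le\bar Y^2+\mathbb E_A\big[(e^Y-1-Y)^2\mid\Pi\big].$$

The last term has expectation at most $Cv_n^2$. The Donsker–Varadhan inequality for the Gaussian variable $Y$ gives $\operatorname{Var}_A(\bar Y)\le2v_nI_A(Y;\Pi)$, where $I_A$ is mutual information given this value of $A$. By independence, $\sum_{n,i}I_A(Y_{ni};\Pi)\le\bar B$. Hence

$$\sum_i\mathrm{KL}(P_A\|P_{A^i})\le C(\rho\bar B+\rho^2ND).$$

Finally, the coordinates $A(i)$ are independent, so

$$I(A;\Pi)\le\sum_iI\big(A(i);\Pi\mid(A(l))_{l\ne i}\big)\le\sum_i\mathbb E\,\mathrm{KL}(P_A\|P_{A^i}).\qquad∎$$

### B.4 Proof of Theorem 2

Fix a stage $j$. Condition on the algorithm's seed, on the history before level $j$ is reached, and on all other randomness except $A_j$ and the Gaussian vectors added to it. This includes the Bernoulli variables. The key $A_j$ is still uniform.

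Continue the execution as if no opener ever hit $A_j$, stopping before it exceeds $\bar T$ rounds or $\bar B$ bits. This is a deterministic board protocol whose only inputs are the senders' samples of $A_j$. The openers' guesses, at most $NTp$ in number, are functions of its transcript $\Pi$. The stage can be cheap only if one of these guesses hits $A_j$.

For a key independent of $\Pi$, a hit would have probability at most $NTp\,e^{-3D/8}\le e^{-D/4}$. Data processing for relative entropy therefore gives

$$\Pr(\text{stage }j\text{ is cheap})\le\frac{4\,(I(A_j;\Pi)+1)}D.\tag{9}$$

This is at most $0.03$ when $I(A_j;\Pi)\le D/200$.

**Proof of (C1).** Use the noiseless spike instance. Lemma B.4 gives $T\ge H\ge cK$.

**Proof of (C2).** If $c_2S\le1$, then (C2) follows from (C1). Otherwise use the spike instance with $\nu=0$ and $q=(c_2S)^{-r}$, which satisfies (8).

Suppose $N\bar Tpq\le0.05$. With probability at least $0.95$, no call in the first $\bar T$ rounds of a stage has $\mathsf b=1$. On that event $I(A_j;\Pi)=0$. Every stage is then cheap with probability at most $0.08$, contradicting Lemma B.4. Hence $NTp\ge cH/q\ge cKS^r$.

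**Proof of (C3).** Use the heterogeneous instance, for which $H\asymp K/\sqrt N$. Each sender has one sample, and $\rho=4/N_1\le8/N$. Lemma B.5 and the trivial entropy bound give

$$I(A_j;\Pi)\le\min\{\bar B,\ C(\bar B+D)/N\}.$$

Suppose $\bar B\le cND$ with $c$ small. Then the right side is at most $D/200$: use the second bound when $N$ exceeds a large constant, and the first otherwise. By (9), this contradicts Lemma B.4. Hence $B\ge cNDH\ge c\sqrt N\,dK$.

**Proof of (C4).** Put

$$\Gamma=S^2\big(K/(Tp)\big)^{2/r}(\log2N)^{-(1-2/r)},\qquad\text{where }1-\frac2r=\frac{2-s}s\ge0.$$

Let $C_3$ be a large constant. If $\Gamma\le C_3\sqrt N$, then (C4) follows from (C3). Otherwise use the spike instance with

$$\bar b=\bar Tp,\qquad q=\min\{1,(\log2N)/\bar b\},\qquad\nu=c_2Sq^{1/r}/2.$$

Here $\bar b\asymp Tp/K$. The proof of (C1) gives $T\ge H$, so $\bar b\ge4$ and $1\le q\bar b\le\log2N$. With $M=10q\bar b$,

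$$\rho=\frac M{\nu^2}=CS^{-2}\,\bar b^{\,2/r}(q\bar b)^{1-2/r}\le\frac C\Gamma\le\frac C{C_3\sqrt N}.$$

For large $C_3$ we get $\rho\le1$. Hence $\nu\ge1$, and (8) holds.

With probability at least $0.99$, every sender has at most $M$ calls with $\mathsf b=1$ in the first $\bar T$ rounds of the stage. This is immediate for $q=1$. For $q<1$, it follows from the Chernoff bound and a union bound over the senders. On this event, Lemma B.5 gives

$$I(A_j;\Pi)\le C\bar B/\Gamma+CD/C_3^2.$$

If $\bar B\le cD\Gamma$ with $c$ small, this is at most $D/200$. By (9), every stage is then cheap with probability at most $0.04$, contradicting Lemma B.4. Hence $B\ge cDH\Gamma\ge c\,dK\Gamma$, which is (C4). ∎
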